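# Second-order cone cuts across iterations: a cutting surface method and its rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting surface methods for eigenvalue optimization form second-order cone cuts from two eigenvectors computed at one query point. We ask what happens when the two vectors come from different query points and all such pairs are kept. Consider maximizing, over a polytope in $\mathbb R^m$, a linear function plus the smallest eigenvalue of an affine matrix function. Suppose that the solution $y^*$ is unique and strictly complementary, and that an upper bound on the multiplicity of the optimal eigenvalue is known. We prove that, unless a query point is optimal, $|y_k-y^*|\le k^{-ck}$ for all large $k$, where $c>0$ depends only on $m$. The method uses three-dimensional cones, the lowest eigenvectors at each query point and, for a multiple eigenvalue, a dense sequence of auxiliary vectors. Other compact convex regions are covered under a second-order condition. For a simple eigenvalue and a unique interior solution, we show that Kelley's method with linear cuts cannot converge superlinearly unless it queries the solution. In that setting, for $m\ge2$, the order $k\log k$ of our exponent is best possible for the class of query rules that we analyze.

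**Keywords:** Second-order cone, eigenvalue optimization, cutting plane techniques, superlinear convergence.

## 1 Introduction

A semidefinite inequality can be relaxed by compressing it to two-dimensional subspaces, and each compression is a second-order cone cut (Kim, Kojima and Yamashita [10]). Oskoorouchi and Mitchell [13] built a cutting surface method on this fact. Their cuts come from pairs of eigenvectors of the smallest eigenvalue at the current query point. They note that other subspaces could be used and leave open which ones are worthwhile. Ahmadi, Dash and Hall [1] also pair eigenvectors of the current solution, and Bertsimas and Cory-Wright [3] analyze related outer approximations. To our knowledge, no superlinear rate has been proved for a method of this kind.

Fast local convergence in eigenvalue optimization has been obtained by other means. The methods of Overton [15], Oustry [14], and Helmberg, Overton and Rendl [7] use second-order information. Gebken and Ulbrich [6] recently obtained superlinear convergence from cutting-plane models built with higher derivatives. For spectral bundle methods with first-order information, Ding and Grimmer [5] prove linear convergence under strict complementarity.

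The closest work is on subspace methods, by Kangal, Meerbergen, Mengi and Michiels [8] and by Kressner, Lu and Vandereycken [11]. These methods compress the matrix to the span of eigenvectors from earlier query points, and we borrow their idea that such a span interpolates the eigenvector. Their superlinear rates concern one variable, or several variables with additional samples around each iterate. In the latter case the subproblems contain semidefinite constraints of large order.

In this paper we ask whether second-order cone cuts alone can make a cutting surface method superlinear. They can, if the two columns of a cut are taken from different iterations. We allow any number $m$ of variables and any multiplicity of the optimal eigenvalue, and we make one query per iteration. Under strict complementarity and a second-order condition, the iterates and the gap between the bounds converge at the rate $k^{-ck}$. Over a polytope, the second-order condition is just uniqueness of the solution. The rate has the form known for classical quasi-Newton methods on smooth functions [16], although no Hessian is approximated here and the objective may be nonsmooth at the solution.

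The mechanism is as follows. A cut formed from two query points is almost exact along the line through them. Seen from the solution, the directions of the iterates must nearly repeat, and each repetition produces such a line passing close to the solution. Later iterates of comparable size must then be nearly conjugate to that direction. At most $m$ directions are mutually conjugate, so the size has to drop sharply.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $A\bullet B=\mathrm{tr}(A^TB)$. The letter $K$ denotes positive constants that do not depend on the iteration and may change from line to line.

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, and put $\mathcal A^Ty=\sum y_iA_i$ and $S(y)=C-\mathcal A^Ty$. We consider

$$F^*=\max_{y\in Y}F(y),\qquad F(y)=b^Ty+\lambda_{\min}(S(y)),\tag{1}$$

where $Y\subset\mathbb R^m$ is compact and convex with nonempty interior. This is the eigenvalue form of the conic programs treated in [13].

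For a subspace $L\subset\mathbb R^n$ define

$$F_L(y)=b^Ty+\min\{w^TS(y)w:\ w\in L,\ |w|=1\}\ \ge\ F(y),$$

with $F_{\{0\}}=+\infty$. If the columns of $U$ are an orthonormal basis of $L$, then $b^Ty+z\le F_L(y)$ is equivalent to $U^T(S(y)-zI)U\succeq0$. This is a linear cut if $\dim L=1$. If $\dim L=2$, it is a cut by the three-dimensional second-order cone.

Let $y^*$ solve (1). Let $V$ be the eigenspace of $\lambda_{\min}(S(y^*))$, let $r=\dim V$, and let $P_*$ be the orthogonal projector onto $V$. By the optimality conditions there is a matrix $X^*\succeq0$, with trace one and range in $V$, such that

$$b^T(y-y^*)-X^*\bullet\mathcal A^T(y-y^*)\le0\qquad(y\in Y).\tag{2}$$

**Assumption 1** *The matrix $X^*$ can be chosen to have rank $r$.*

This is strict complementarity, a generic property of semidefinite programs [2]. It is automatic when $r=1$.

**Assumption 2** *The solution $y^*$ is unique. No nonzero $d$ in the closed tangent cone of $Y$ at $y^*$ satisfies both $F'(y^*;d)\ge0$ and $(\mathcal A^Td)V\subset V$.*

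If $Y$ is a polytope, or if $y^*$ is interior, the second sentence follows from the first. Indeed, such a $d$ would be a feasible direction along which $S$ stays block diagonal. We would then have $F(y^*+td)=F^*+tF'(y^*;d)\ge F^*$ for small $t>0$.

In all proofs we translate $y$ and shift $C$ so that $y^*=0$ and $\lambda_{\min}(S(0))=F^*=0$. Let $\Lambda\succ0$ be the restriction of $S(0)$ to $V^\perp$, and put

$$E(y)=-\mathcal A^Ty,\qquad B(y)=(I-P_*)E(y)P_*,\qquad G(y)=-b^Ty-\lambda_{\min}\big(P_*E(y)|_V\big).$$

Then $G(y)=-F'(0;y)$, which is nonnegative on the tangent cone of $Y$. Let $P(y)$ be the spectral projector for the $r$ smallest eigenvalues of $S(y)$. By standard perturbation theory [9], $P$ is analytic near $0$ and

$$(I-P_*)P(y)=-\Lambda^{-1}B(y)+O(|y|^2),\qquad F(y)=-G(y)+O(|y|^2).\tag{3}$$

We use the positive semidefinite form

$$\langle y,h\rangle=\mathrm{tr}\big(X^*B(y)^T\Lambda^{-1}B(h)\big),\qquad \|y\|_H=\langle y,y\rangle^{1/2}.$$

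By Assumption 1, $\|y\|_H=0$ only if $B(y)=0$. Assumption 2, homogeneity and compactness therefore give

$$|y|\le K\big(\|y\|_H+G(y)\big)\qquad(y\in Y).\tag{4}$$

The next lemma will let us treat a multiple eigenvalue with two-dimensional subspaces.

**Lemma 1** *Let the directions of $u_1,u_2,\dots$ be dense in the unit sphere of $\mathbb R^n$. There are a finite set $\mathcal U$ of these vectors and $\varepsilon_0>0$ with the following property. Suppose that $X$ is a symmetric operator on $V$ with $\|X-X^*\|_F\le\varepsilon_0$, and that $p_u\in V$ satisfy $|p_u-P_*u|\le\varepsilon_0$. Then*

$$X=\sum_{u\in\mathcal U}\mu_up_up_u^T\quad\text{with}\quad0\le\mu_u\le1/\varepsilon_0 .$$

*If $r=1$, the same holds with $\mathcal U$ consisting of a unit vector of $V$.*

**Proof.** The matrix $X^*$ is interior to the positive semidefinite cone of $V$. Hence it is interior to the cone generated by finitely many matrices $p_ip_i^T$. These matrices span the symmetric operators on $V$, and $X^*$ is a combination of them with all coefficients positive.

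Under small changes of the $p_i$, the map $\mu\mapsto\sum\mu_ip_ip_i^T$ remains onto, with a bounded right inverse. So every $X$ near $X^*$ is a bounded positive combination of the perturbed matrices. By density we may replace each $p_i$ by a positive multiple of some $P_*u_s$, keeping $X^*$ in the interior. The same argument applied to the new family proves the lemma. ■

## 3 The pairwise cutting surface method

At a query point $y_i$ the oracle returns orthonormal eigenvectors for the $\bar r$ smallest eigenvalues of $S(y_i)$, in increasing order of eigenvalue. Let $v_i$ be the first of them, and let $P_i^q$ be the projector onto the span of the first $q$.

**Assumption 3** *We have $\bar r\ge r$. If $\bar r\ge2$, we are given vectors $u_1,u_2,\dots$ with dense directions, and nondecreasing integers $n_k\to\infty$.*

Independent Gaussian vectors qualify with probability one, and $n_k$ may grow arbitrarily slowly.

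**Algorithm 1** *Let $y_1\in Y$ and $k=1$.*

**Step 1.** *Call the oracle at $y_k$. Set $\theta_k=\max_{i\le k}F(y_i)$.*

**Step 2.** *Let $\mathcal L_k$ consist of the nonzero subspaces*

$$\mathrm{span}\{v_i,v_j\},\qquad \mathrm{span}\{P_i^qu_s,\,P_j^qu_s\}\qquad(1\le i\le j\le k,\ \ 2\le q\le\bar r,\ \ s\le n_k).$$

*Set $F_k=\min_{L\in\mathcal L_k}F_L$ and $\delta_k=\max_YF_k$.*

**Step 3.** *If $\delta_k=\theta_k$, stop.*

**Step 4.** *Choose $y_{k+1}\in Y$ with*

$$F_k(y_{k+1})\ge\delta_k-(\delta_k-\theta_k)/k.\tag{5}$$

*Increase $k$ and return to Step 1.*

For $\bar r=1$ the method simply keeps the cut of every pair of past eigenvectors. Further valid cuts, such as those of [13], may be added without affecting Sections 3 and 4.

Step 4 is satisfied by a maximizer of $F_k$, which is Kelley's rule [4]. It is also satisfied by the weighted analytic center used in [13], once the weight is increased. Suppose that $Y$ has a self-concordant barrier, as it does when given by strictly feasible linear and second-order cone constraints. Let $\Phi_k(y,z)$ be the sum of this barrier and the barriers $-\log\det U^T(S(y)-zI)U$ of the cuts, and let $\nu_k$ be its parameter.

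**Lemma 2** *Let $\delta_k>\theta_k$ and $w\ge k\nu_k$. If $(y,z)$ minimizes $\Phi_k(y,z)-w\log(b^Ty+z-\theta_k)$, then $y_{k+1}=y$ satisfies (5).*

**Proof.** Write $\xi=(y,z)$ and $g(\xi)=b^Ty+z$. At the minimizer, $\nabla\Phi_k(\xi)=w\nabla g/(g(\xi)-\theta_k)$. A $\nu$-self-concordant barrier satisfies $\nabla\Phi(\xi)^T(\xi'-\xi)\le\nu$ for every $\xi'$ in the closure of its domain [12]. Choosing $\xi'$ with $g(\xi')=\delta_k$ gives $\delta_k-g(\xi)\le(\delta_k-\theta_k)\nu_k/w$. Finally, $F_k(y)\ge g(\xi)$. ■

The analysis of the iterates needs less than (5).

**Definition 3** *A sequence in $Y$ is admissible if, for every $k$,*

$$F_k(y_{k+1})\ge F^*-\tau_k,\qquad\text{where }\tau_k=(F^*-\theta_k)/k.\tag{6}$$

Since $\delta_k\ge F^*$, inequality (5) implies (6). Note that $\tau_k$ is nonincreasing and tends to zero.

**Lemma 4** *If $y^*$ is unique, every admissible sequence converges to $y^*$.*

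**Proof.** The linear cut of $v_i$ agrees with $F$ at $y_i$. These cuts and $F$ have a common Lipschitz constant, so

$$F^*-\tau_k-F(y_{k+1})\le F_k(y_{k+1})-F(y_{k+1})\le K\min_{i\le k}|y_{k+1}-y_i|.$$

The right side tends to zero because $Y$ is compact. Hence $F(y_k)\to F^*$, and uniqueness gives the claim. ■

## 4 Convergence analysis and complexity

Throughout this section Assumptions 1–3 hold, and $(y_k)$ is an admissible sequence none of whose points is optimal. We first estimate the cuts formed from two points. We then show that they force conjugacy, and finally we count directions.

### 4.1 The cuts formed from two points

With $\mathcal U$ as in Lemma 1, define for $x,x'$ near $0$

$$F^{x,x'}=\min_{u\in\mathcal U}F_{\mathrm{span}\{P(x)u,\,P(x')u\}}.$$

Inequality (7) below says that these cuts almost imply the Lagrangian cut at every point $h$ of the line through $x$ and $x'$.

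**Lemma 5** *There are $\gamma>0$ and a ball about $0$ with the following property. Let $x,x',h,y$ lie in the ball, with $y\in Y$ and $h\in\mathrm{aff}\{x,x'\}$. Put $e=|h-x|\,|h-x'|$ and $s=|y|+|h|$. Then*

$$F^{x,x'}(y)\le\|h\|_H^2-2\langle y,h\rangle+K(s^3+se+e^2),\tag{7}$$

$$F^{x,x}(y)\le-\gamma G(y)+K(|y|^2+|x|^2).\tag{8}$$

**Proof.** Write $h=(1-t)x+tx'$, where $t$ need not lie in $[0,1]$. For $u\in\mathcal U$ put

$$w_u=(1-t)P(x)u+tP(x')u.$$

The remainder formula for linear interpolation gives $w_u=P(h)u+O(e)$. Split $w_u=p_u+q_u$, with $p_u\in V$ and $q_u\in V^\perp$. By (3),

$$p_u=P_*u+O(|h|+e),\qquad q_u=-\Lambda^{-1}B(h)p_u+O(|h|^2+e).$$

Let $X$ have trace one and lie within $\varepsilon_0$ of $X^*$. If the ball is small, Lemma 1 gives $X=\sum\mu_up_up_u^T$ with bounded $\mu_u\ge0$. Put

$$W=\sum\mu_uw_u^TS(y)w_u,\qquad T=\sum\mu_u|w_u|^2.$$

By the definition of the cuts, $F^{x,x'}(y)\le b^Ty+W/T$. We have $T=1+O((|h|+e)^2)$ and

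$$w_u^TS(y)w_u=p_u^TE(y)p_u+2q_u^TB(y)p_u+q_u^T\Lambda q_u+q_u^TE(y)q_u .$$

Substituting the expression for $q_u$ and summing, we obtain

$$W=X\bullet E(y)+X\bullet\big(B(h)^T\Lambda^{-1}B(h)-2B(h)^T\Lambda^{-1}B(y)\big)+O(s^3+se+e^2).$$

In particular $W=O(s+e)$, so $W/T=W+O(s^3+se+e^2)$.

Taking $X=X^*$ and using (2) proves (7). For (8), take $h=x=x'$ and $X=(1-\gamma)X^*+\gamma pp^T$. Here $\gamma$ is a small constant, and $p\in V$ is a unit vector minimizing $p^TE(y)p$. By (2), $b^Ty+X\bullet E(y)\le-\gamma G(y)$. The remaining terms are $O(|y|^2+|x|^2)$. ■

### 4.2 Conjugacy of the iterates

Let $k_0$ be a large integer, to be fixed in Lemma 8. By Lemma 4, all iterates from $y_{k_0}$ on are as small as we wish. For $k_0$ large and $k_0\le i,j\le k$, Step 2 includes the cuts defining $F^{y_i,y_j}$. Thus $F_k\le F^{y_i,y_j}$.

For $k\ge k_0$ we measure progress by

$$\rho_k^2=\min_{k_0\le i\le k}|y_i|^2+\tau_k.$$

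The sequence $\rho_k$ is positive, nonincreasing, and tends to zero. Apply (8) with $x$ the iterate attaining the minimum. Together with (6), this gives $G(y_{k+1})\le K(\rho_k^2+|y_{k+1}|^2)$. By (3) and (4), absorbing a term $K|y_{k+1}|^2$ in the second inequality,

$$-F(y_{k+1})\le K(\rho_k^2+|y_{k+1}|^2),\qquad|y_{k+1}|\le K(\|y_{k+1}\|_H+\rho_k^2).\tag{9}$$

These constants do not depend on $k_0$.

**Definition 6** *Given a constant $M$, an index $l>k_0$ is regular if*

$$|y_l|^2\ge M(\tau_{l-1}+\rho_{l-1}^4).$$

*Two regular indices $j,l$ are nearly conjugate if*

$$|\langle y_j,y_l\rangle|\le\frac{1}{2m}\|y_j\|_H\|y_l\|_H .$$

For large $M$, (9) shows that every regular index satisfies

$$|y_l|\le K\|y_l\|_H,\tag{10}$$

with $K$ independent of $M$. In particular $\|y_l\|_H>0$. It follows that *no $m+1$ regular indices are pairwise nearly conjugate*. Otherwise their normalized Gram matrix would be strictly diagonally dominant, although its rank is at most $m$.

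**Lemma 7** *There are $\sigma>0$ and $M$ such that, for all large $k_0$, every regular index $l$ has the following properties.*

*(i) $|y_l-y_i|\ge\sigma|y_l|$ for $k_0\le i<l$.*

*(ii) Let $j<l$ be regular and put $\zeta=\langle y_l,y_j\rangle/\|y_j\|_H^2$. Then $|\zeta y_j|\le K|y_l|$. Moreover, $j$ and $l$ are nearly conjugate if there are $i,i'\in[k_0,l)$ and $h\in\mathrm{aff}\{y_i,y_{i'}\}$ with*

$$|h-\zeta y_j|+|h-y_i|\,|h-y_{i'}|\le\sigma|y_l|.\tag{11}$$

**Proof.** The bound on $|\zeta y_j|$ follows from the Cauchy–Schwarz inequality and (10).

Let $\sigma\le1$. Suppose that $h\in\mathrm{aff}\{y_i,y_{i'}\}$ has $|h|\le K|y_l|$ and $|h-y_i||h-y_{i'}|\le\sigma|y_l|$. Regularity gives $\tau_{l-1}\le|y_l|^2/M$. Hence (6) and (7) yield

$$2\langle y_l,h\rangle-\|h\|_H^2\le K\big(|y_l|+\sigma+1/M\big)|y_l|^2.\tag{12}$$

If (i) fails, take $h=y_i=y_{i'}$. The left side of (12) is then

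$$\|y_l\|_H^2-\|y_l-y_i\|_H^2\ge\|y_l\|_H^2-K\sigma^2|y_l|^2 .$$

This contradicts (10) when $\sigma$, $1/M$ and $|y_l|$ are small.

Under (11), the left side of (12) differs by at most $K\sigma|y_l|^2$ from its value at $h=\zeta y_j$. That value is $\langle y_l,y_j\rangle^2/\|y_j\|_H^2$. By (10), it is therefore at most $\|y_l\|_H^2/(2m)^2$ when $\sigma$, $1/M$ and $|y_l|$ are small. ■

We fix $\sigma$ and $M$. The iterates of a cutting plane method need not approach the solution monotonically. The next lemma shows that the pairwise cuts allow only finitely many large setbacks.

**Lemma 8** *There are $M_1$ and $k_0$ such that $|y_l|\le M_1\rho_{l-1}$ for all but at most $m$ indices $l>k_0$.*

**Proof.** Take $M_1^2\ge2M$, and $k_0$ so large that $\rho_{k_0}\le1$. Every index violating the inequality is then regular. We show that any two such indices $j<l$ are nearly conjugate.

Let $x$ be an iterate of least norm among $y_{k_0},\dots,y_{l-1}$. Since $\rho_{l-1}\le\rho_{j-1}$, we have $|x|\le\min\{|y_j|,|y_l|\}/M_1$. With $\zeta$ as in Lemma 7, put $h=(1-\zeta)x+\zeta y_j$. Then

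$$|h-\zeta y_j|\le|x|+|\zeta y_j|\frac{|x|}{|y_j|}\le\frac{K|y_l|}{M_1},\qquad|h-x|\,|h-y_j|\le K|y_l|\,(|y_l|+|y_j|).$$

Thus (11) holds if we choose first $M_1$ and then $k_0$ large. ■

From now on $k_0$ and $M_1$ are fixed. By Lemma 8 and (9), for all large $k$,

$$|y_{k+1}|\le M_1\rho_k,\qquad-F(y_{k+1})\le K\rho_k^2,\qquad\tau_{k+1}\le K\rho_k^2/k.\tag{13}$$

Consequently

$$\rho_{k+1}^2\le|y_{k+1}|^2+K\rho_k^2/k.\tag{14}$$

If a large index $l$ is not regular, then Definition 6, (13) and (14) give

$$\rho_l\le K\big(l^{-1/2}+\rho_{l-2}\big)\rho_{l-2}.\tag{15}$$

**Lemma 9** *For all large $k$, we have $\rho_k\le1/k$ and $|y_k|\le1/k$.*

**Proof.** We show that $\rho_{k+N}\le\rho_k/2$ for some fixed $N$ and all large $k$. Then $\rho_k$ decreases geometrically, and by (13) so does $|y_k|$.

Consider the indices $k+2,\dots,k+N$. If one of them is not regular, use (15). If one has $|y_l|\le\rho_k/4$, use (14). Otherwise, by Lemma 7(i), the corresponding iterates are $\sigma\rho_k/4$ apart. They all lie in the ball of radius $M_1\rho_k$, which is impossible for large $N$. ■

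### 4.3 Rate of convergence

We can now prove the main result.

**Theorem 10** *Let Assumptions 1–3 hold, and let $0<c<\frac1{(m+1)(m+2)}$. Every admissible sequence that does not contain $y^*$ satisfies, for all sufficiently large $k$,*

$$|y_k-y^*|\le k^{-ck},\qquad F^*-F(y_k)\le k^{-2ck}.$$

*If the sequence is generated by Algorithm 1, then also $\delta_k-\theta_k\le k^{-2ck}$ for all sufficiently large $k$.*

**Proof.** Fix $\beta\in(0,1)$; constants may now depend on $\beta$. Let $t$ be a large integer and put $\alpha=t^{-1/(m+1)}$. For indices $k\ge\beta t$, Lemma 9 gives

$$\rho_k\le\alpha,\qquad|y_k|\le\alpha,\qquad k^{-1/2}\le K\alpha .$$

Partition the unit sphere of $\mathbb R^m$ into $O(\alpha^{-(m-1)})=o(t)$ cells of diameter at most $\alpha$. Call an index $j\in(\beta t,t]$ *fresh* if it is the first index in this range for which $y_j/|y_j|$ lies in its cell. There are $o(t)$ fresh indices.

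Let $\beta t\le k\le t-m-2$, and suppose that none of the $m+1$ indices in $J=\{k+2,\dots,k+m+2\}$ is fresh. We claim that

$$\rho_{k+m+2}\le K\alpha\rho_k.\tag{16}$$

If some index in $J$ is not regular, this follows from (15). So assume that all of them are regular.

Take $j<l$ in $J$. Since $j$ is not fresh, there is $i\in(\beta t,j)$ with

$$y_i=\kappa y_j+d,\qquad\kappa=|y_i|/|y_j|,\qquad|d|\le\alpha\kappa|y_j|.$$

Lemma 7(i), applied to the regular index $j$, gives $|\kappa-1|+\alpha\kappa\ge\sigma$. For small $\alpha$ this implies $|\kappa-1|\ge\sigma/3$, and hence $\kappa\le K|\kappa-1|$. With $\zeta$ as in Lemma 7, consider the point

$$h=y_j+\frac{\zeta-1}{\kappa-1}(y_i-y_j)=\zeta y_j+\frac{\zeta-1}{\kappa-1}\,d$$

of the line through $y_i$ and $y_j$. By (13),

$$|h-\zeta y_j|\le K\alpha\,|\zeta-1|\,|y_j|\le K\alpha(|y_l|+|y_j|)\le K\alpha\rho_k .$$

In particular $|h|\le K\rho_k$. Therefore $|h-y_j|\le K\rho_k$ and $|h-y_i|\le K\alpha$. The left side of (11) is thus at most $K_1\alpha\rho_k$, for a constant $K_1$.

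If $\sigma|y_l|\ge K_1\alpha\rho_k$ held for every $l\in J$, Lemma 7(ii) would make all $m+1$ indices pairwise nearly conjugate. This is impossible. So some $l\in J$ has $|y_l|<K_1\alpha\rho_k/\sigma$, and (14) proves (16).

Now divide $(\beta t,t]$ into consecutive blocks of length $m+2$. Inequality (16) applies to all but $o(t)$ of them, and $\rho_k$ does not increase on the others. Hence

$$\rho_t\le(K\alpha)^{(1-\beta)t/(m+2)-o(t)}.$$

Since $\beta$ is arbitrary,

$$\limsup_{t\to\infty}\frac{\log\rho_t}{t\log t}\le-\frac1{(m+1)(m+2)}.$$

The first two assertions follow from (13).

For the last one, (5), (8) and (13) give

$$(1-1/k)\,\delta_k\le F_k(y_{k+1})+\tau_k\le K\rho_k^2 .$$

Also $-\theta_k\le-F(y_k)\le K\rho_{k-1}^2$. ■

Thus a run of Algorithm 1 that never queries $y^*$ closes the gap to $\varepsilon$ in

$$O\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)$$

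iterations as $\varepsilon\to0$. The exponent in Theorem 10 is independent of $n$ and $r$. The iteration from which the bound holds depends on the problem and on the run.

## 5 Lower bounds

In this section $r=1$, the solution is unique and interior to $Y$, and $\bar r=1$. Then $G=0$, and $\|\cdot\|_H$ is a norm by (4). The function $F$ is analytic near $0$, with $F(y)=-\|y\|_H^2+O(|y|^3)$. Near such a solution the smallest eigenvalue is simple, so the cuts of [13] are linear.

### 5.1 Linear cuts

We first show that the acceleration is due to the pairs. The proof is a halving argument of the kind used in Delaunay refinement [17].

**Theorem 11** *In the setting of this section, keep only the linear cuts of the vectors $v_i$, and let $y_{k+1}$ maximize the resulting model. If no query point is optimal, then*

$$\liminf_{k\to\infty}\big(|y_k-y^*|+|y_{k+1}-y^*|\big)^{1/k}\ge\tfrac12 .$$

**Proof.** Put $D_i=F_{\mathrm{span}\{v_i\}}-F$. This function is convex and nonnegative, and it vanishes at $y_i$. Let

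$$d_k=\min_{i\le k}D_i(y_{k+1})\ge F^*-F(y_{k+1})>0 .$$

In particular, the iterates are distinct. The proof of Lemma 4 uses only linear cuts, and it shows that $y_k\to0$ and $d_k\to0$.

Given $\epsilon\in(0,1)$, choose a ball $\mathcal B\subset Y$ about $0$ so small that

$$(1-\epsilon)\|y-y_i\|_H^2\le D_i(y)\le(1+\epsilon)\|y-y_i\|_H^2\qquad(y,y_i\in\mathcal B),$$

and that $F$ is strongly concave on $\mathcal B$. Suppose that $y\in\frac12\mathcal B$ and $y_i\notin\mathcal B$. Then $D_i$ is nonincreasing along the segment from $y$ to $y_i$, and it is strongly convex on an initial part of fixed length. So $D_i(y)$ is bounded below by a positive constant. Hence, for large $k$, every cut active at $y_{k+1}$ comes from a point of $\mathcal B$.

For large $k$ the maximizer $y_{k+1}$ is interior. At least two cuts are active there, because a single active cut would have zero gradient and its query point would be optimal.

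Let $s_k$ be the least $H$-distance between two of $y_1,\dots,y_k$. The two active cuts give $s_k\le2\sqrt{d_k/(1-\epsilon)}$. On the other hand, for large $k$, the point $y_{k+1}$ has $H$-distance at least $\sqrt{d_k/(1+\epsilon)}$ from every earlier iterate. Therefore

$$s_{k+1}\ge\frac12\sqrt{\frac{1-\epsilon}{1+\epsilon}}\;s_k .$$

Since $\|y_{k+1}-y_k\|_H\ge s_{k+1}$ and $\epsilon$ is arbitrary, the theorem follows. ■

### 5.2 Sharpness for admissible sequences

**Theorem 12** *In the setting of this section, let $m\ge2$ and $N\in\{1,2,\dots,\infty\}$. Keep in Step 2 only the pairs with $j-i\le N$. There are a constant $c>0$ and a sequence that does not contain $y^*$ such that, for all $k$,*

$$F_k(y_{k+1})\ge F^*,\qquad|y_{k+1}-y^*|=c\,\min\{k,N\}^{-1/(m-1)}\,|y_k-y^*|.$$

**Proof.** Let $v(y)$ be the analytic unit eigenvector near $0$, and put $\pi=I-P_*$. By (3), $\pi v(y)=Jy+O(|y|^2)$, where $Jy=-\Lambda^{-1}B(y)v(0)$ is injective.

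Put $\alpha_j=c_0\min\{j,N\}^{-1/(m-1)}$. Choose $y_1\ne0$ small, and prescribe $|y_{j+1}|=\kappa\alpha_j|y_j|$. Here $c_0$ and $\kappa$ are small constants.

We choose the direction $d$ of $y_j$ so that $Jd$ makes an angle of at least $2\alpha_j$ with each line $\mathbb R\pi v_i$, for $j-N\le i<j$. There are at most $\min\{j,N\}$ such lines, and each excludes a subset of the sphere of measure $O(\alpha_j^{m-1})$. So a direction is available if $c_0$ is small. The angle between $\pi v_j$ and $Jd$ is $O(|y_j|)$, which is at most $\alpha_j$. Hence $\pi v_j$ makes an angle of at least $\alpha_j$ with each of these lines.

Let $L=\mathrm{span}\{v_i,v_j\}$ be a retained subspace, with $i<j\le k$. If $av_i+a'v_j$ is within $1/2$ of $v(0)$, then $|a|+|a'|\ge1/2$. Thus

$$|a\pi v_i+a'\pi v_j|\ge\sin\alpha_j\,\max\{|a||\pi v_i|,\,|a'||\pi v_j|\}\ge\alpha_j|y_j|/K .$$

It follows that $\mathrm{dist}(v(0),L)\ge\alpha_k|y_k|/K$. This is also clear for $i=j$. Consequently

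$$\mathrm{dist}(v(y_{k+1}),L)\ge\Big(\frac1{K\kappa}-K\Big)|y_{k+1}|,$$

with $K$ independent of $\kappa$.

Near $0$ the two smallest eigenvalues differ by at least some $g>0$, so

$$F_L(y)\ge F(y)+g\,\mathrm{dist}(v(y),L)^2 .$$

Also $F(y)\ge-K|y|^2$. For small $\kappa$ we conclude that $F_L(y_{k+1})\ge0=F^*$. ■

For $N=\infty$ this sequence is admissible and satisfies

$$|y_k-y^*|=k^{-(1+o(1))k/(m-1)} .$$

So the order $k\log k$ of the exponent in Theorem 10 cannot be improved for admissible sequences. For finite $N$ the sequence converges only linearly. Admissibility therefore guarantees superlinear convergence only if pairs of arbitrarily distant iterations are allowed.

## 6 Conclusions

We studied second-order cone cuts whose two columns come from different iterations. Under Assumptions 1–3, keeping all such cuts gives the rate $k^{-ck}$, for Kelley's rule and for a heavily weighted analytic center. For a multiple eigenvalue, it suffices to take as columns the projections of one auxiliary vector onto the lowest eigenspaces at two query points. This identifies a useful family of the compressions left unspecified in [13].

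The results are asymptotic. We have not bounded the number of iterations before the superlinear phase begins, and we report no computations. Theorem 12 concerns admissible sequences, so it remains open whether exact maximization of the model converges faster than $e^{-\Theta(k\log k)}$.
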